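# Before default: optimal portfolio and intensity hypothesis via Itô calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salmerón, Di Nunno and D'Auria characterized the locally log-optimal portfolios before default, in a Brownian–Poisson market, by a first order equation together with the *intensity hypothesis*. Their proof goes through an anticipating calculus for Hida distributions. We give a short proof by Itô calculus. The first variation of the expected utility is a signed measure on the predictable sets, and the Radon–Nikodym theorem turns its vanishing into both conditions at once. The conditional Malliavin traces in the equation come from the Riesz representation theorem. As in the original argument, we impose integrability conditions on the coefficients, require a nonzero price jump at default that does not coincide with a Poisson jump, and consider portfolios that admit two-sided perturbations.

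***Keywords*** — Optimal portfolio; Default risk; Progressive enlargement; Intensity hypothesis; Malliavin trace.

## 1 Introduction

In this paper, we revisit the problem of an investor with logarithmic utility who trades a bond and a stock exposed to default. The stock is driven by a Brownian motion $W$ and a compensated Poisson random measure $\tilde N$. It makes an additional jump at a random time $\tau$, which may depend on the whole path of these noises. We give a simpler proof of the main theorem of [13], namely Theorem 3.23 there. It states that a before-default portfolio is a local maximum exactly when $\tau$ has an intensity and the portfolio solves an explicit equation. The jump at default must be nonzero, and small perturbations of either sign must be admissible. The full hypotheses are in Assumption 2.1 and Definition 3.1.

Several approaches to such problems are available. In [10], the optimization was divided into a before-default and an after-default part under the density hypothesis. In [2], perturbations of an optimal portfolio were combined with forward integration to study an insider. In [5], that method was carried over to defaultable assets. The first variation that we use appears there, and absolute continuity of the default compensator is deduced from optimality when there is no Poisson noise, under adaptedness and uniform integrability assumptions. In [3], log-optimal portfolios were described for semimartingale markets stopped at a random time with positive Azéma supermartingale, with no additional price jump at that time.

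The behaviour of martingales up to a random time is a classical subject. In [9, 14], it was shown that they remain semimartingales in the progressively enlarged filtration, and their drift was computed. Our Lemma 3.2 is a form of that formula, proved here directly, and the idea of representing $M\mapsto E[M_\tau]$ by duality comes from those works. Exponential estimates at arbitrary random times are also classical, see [1]. In [6], information drifts were studied through Malliavin traces.

The proof in [13] is the only one of the theorem that we know. It first extends the relation between forward integral, Skorohod integral and Malliavin trace to the Hida space $(\mathcal S)^*$, separately for each noise, using Wick products, Hermite recursions and contraction formulas. It then splits the dual predictable projection of the default process into three parts and eliminates two by a martingale argument.

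Our proof needs none of these steps. It rests on three observations.

1. By Doob's inequality, the mean of an Itô integral stopped at $\tau$ is a bounded linear functional of the integrand. It therefore has a kernel, for both noises at once.
2. By right-continuity of the noises at $\tau$, this kernel is the conditional Malliavin trace.
3. Optimality is an identity $\hat\kappa\,p+g\,q=0$ between measures, with $\hat\kappa\neq0$, while the intensity hypothesis says that $p\ll q$.

No result of [13] is used. Its results on trading after default and on general utilities are not treated here.

Section 2 describes the market and restates the intensity hypothesis. Section 3 introduces the optimization problem. The kernel is constructed and identified in Subsection 3.1, and the theorem is proved in Subsection 3.2, where examples and a complement on global optimality follow. Section 4 concludes.

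## 2 The market model up to default

Fix $T>0$. Let $W$ be a Brownian motion and $N$ an independent Poisson random measure with intensity $dt\,\nu(dz)$, where $\nu$ is a Lévy measure on $\mathbb R_0=\mathbb R\setminus\{0\}$. Their augmented natural filtration is $\mathbb F=(\mathcal F_t)_{t\le T}$. Adaptedness, predictability and stopping times refer to $\mathbb F$ unless we say otherwise.

The default time $\tau$ is $\mathcal F_T$-measurable with values in $(0,\infty]$. Let $\mathbb G$ be the smallest right-continuous filtration that contains $\mathbb F$ and makes $\tau$ a stopping time. We write
$$\bar\tau=\tau\wedge T,\qquad H_t=\mathbf 1_{\{\tau\le t\}},\qquad Z_t=P(\tau>t\mid\mathcal F_t),$$
with $Z$ càdlàg. The bond has rate $\rho$, and on $[0,\bar\tau]$ the stock follows
$$\frac{dS_t}{S_{t-}}=\mu_t\,dt+\sigma_t\,dW_t+\int_{\mathbb R_0}\theta_t(z)\,\tilde N(dt,dz)+\kappa_t\,dH_t .$$
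We take the coefficients predictable. This covers the càglàd $\mathbb G$-adapted coefficients of [13], because a $\mathbb G$-predictable process agrees on $(0,\tau]$ with an $\mathbb F$-predictable one [8, Lemme 4.4].

**Assumption 2.1.** We have $\theta\ge-1$, $\kappa\ge-1$ and
$$E\int_0^{\bar\tau}\Big(|\rho_s|+|\mu_s|+\sigma_s^2+\int_{\mathbb R_0}\theta_s^2\,d\nu\Big)ds<\infty. \tag{2.1}$$
Almost surely on $\{\tau\le T\}$, we have $\kappa_\tau\ne0$ and $N(\{\tau\}\times\mathbb R_0)=0$.

To treat the two noises together, put $m=\delta_0+\nu$. For a predictable field $\phi_s(z)$, $z\in\mathbb R$, let
$$I_t(\phi)=\int_0^t\phi_s(0)\,dW_s+\int_0^t\!\!\int_{\mathbb R_0}\phi_s(z)\,\tilde N(ds,dz),\qquad V_t(\phi)=\int_0^t\!\!\int_{\mathbb R}\phi_s^2\,dm\,ds .$$
Let $\mathbb L^2$ be the Hilbert space of predictable fields with $\|\phi\|^2=E[V_T(\phi)]<\infty$.

Suppose only that $V_{\bar\tau}(\phi)<\infty$ a.s., and set
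$$T_k=\inf\{t:V_t(\phi)\ge k\}\wedge T. \tag{2.2}$$
Then $\phi\mathbf 1_{(0,T_k]}\in\mathbb L^2$, and a.s. $T_k\ge\bar\tau$ for large $k$. So $I(\phi)$ is defined on $[0,\bar\tau]$. If $V_{\bar\tau}(\phi)=0$ a.s., then $I_{\bar\tau}(\phi)=0$, as one sees by stopping when $V(\phi)$ first becomes positive.

The predictable $\sigma$-field $\mathcal P$ on $\Omega\times(0,T]$ is generated by the rectangles $C\times(s,t]$ with $C\in\mathcal F_s$. We define two finite measures on it by
$$\int\beta\,dp=E[\beta_\tau H_T],\qquad \int\beta\,dq=E\int_0^{\bar\tau}\beta_s\,ds=E\int_0^T\beta_sZ_{s-}\,ds .$$
By the previous paragraph, $I_{\bar\tau}(\phi)$ is unchanged if $\phi$ is modified on a $q\otimes m$-null set.

The *intensity hypothesis* requires that $H_t-\int_0^t\lambda^{\mathbb G}_s\,ds$ be a $\mathbb G$-martingale for some $\mathbb G$-predictable $\lambda^{\mathbb G}\ge0$. The following reformulation is standard.

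**Lemma 2.2.** *The intensity hypothesis holds if and only if $p\ll q$. In that case one can take $\lambda^{\mathbb G}=\frac{dp}{dq}\mathbf 1_{(0,\tau]}$.*

*Proof.* For $B\in\mathcal P$, the process $\mathbf 1_B\mathbf 1_{(0,\tau]}$ is $\mathbb G$-predictable. Under the hypothesis, $p(B)=E\int_0^{\bar\tau}\mathbf 1_B\lambda^{\mathbb G}_s\,ds$, which vanishes when $q(B)=0$.

Conversely, let $\ell=dp/dq$. Each $C\in\mathcal G_s$ agrees on $\{\tau>s\}$ with some $C'\in\mathcal F_s$. Hence, for $s<t$,
$$E[\mathbf 1_C(H_t-H_s)]=p(C'\times(s,t])=E\Big[\mathbf 1_C\int_{s\wedge\tau}^{t\wedge\tau}\ell_u\,du\Big].\qquad\square$$

When $p\ll q$, we put $\lambda=Z_-\,dp/dq$. This is the density of the $\mathbb F$-dual predictable projection of $H$, and it is the normalization used in the proof of [13, Theorem 3.23].

## 3 The optimization problem

A portfolio is the fraction $\pi$ of wealth held in the stock. We consider càglàd adapted processes such that
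$$E\int_0^{\bar\tau}\Big(|\pi_s||\mu_s-\rho_s|+\pi_s^2\sigma_s^2+\int_{\mathbb R_0}\pi_s^2\theta_s^2\,d\nu\Big)ds<\infty \tag{3.1}$$
and, for some $\epsilon>0$ depending on $\pi$,
$$1+\pi\theta\ge\epsilon\quad q\otimes\nu\text{-a.e.},\qquad 1+\pi\kappa\ge\epsilon\quad(p+q)\text{-a.e.} \tag{3.2}$$
The *elementary* portfolios $\frac12\mathbf 1_{C\times(s,t]}$, $C\in\mathcal F_s$, satisfy both conditions.

The admissible set $\mathcal A$ may be any set of such processes that contains the elementary ones. This includes the set $\mathcal A(\mathbb F)$ of [13], where the same elementary perturbations are used. There, the bound on $1+\pi\kappa$ extends to time $\tau$ by left-continuity.

The before-default wealth solves the Itô equation
$$\frac{dX^\pi_t}{X^\pi_{t-}}=\big(\rho_t+\pi_t(\mu_t-\rho_t)\big)dt+\pi_t\sigma_t\,dW_t+\int_{\mathbb R_0}\pi_t\theta_t(z)\,\tilde N(dt,dz),\qquad X_0^\pi=x_0>0,$$
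as in [13, (3.8)]. By Assumption 2.1 it does not jump at $\tau$. Up to an additive constant, the before-default problem of [13] is
$$\sup_{\pi\in\mathcal A}E[Y^\pi],\qquad Y^\pi=\ln X^\pi_{\bar\tau}+\ln(1+\pi_\tau\kappa_\tau)H_T. \tag{3.3}$$
Itô's formula gives
$$
\begin{aligned}
\ln\frac{X^\pi_{\bar\tau}}{x_0}={}&\int_0^{\bar\tau}\Big(\rho+\pi(\mu-\rho)-\tfrac12\pi^2\sigma^2+\int_{\mathbb R_0}\big(\ln(1+\pi\theta)-\pi\theta\big)d\nu\Big)ds\\
&+\int_0^{\bar\tau}\pi\sigma\,dW+\int_0^{\bar\tau}\!\!\int_{\mathbb R_0}\ln(1+\pi\theta)\,d\tilde N .
\end{aligned}\tag{3.4}
$$
In [13] the last two terms are rewritten as forward integrals. We keep them as Itô integrals evaluated at a random time.

**Definition 3.1.** A portfolio $\pi\in\mathcal A$ is *interior* if, for each bounded $\beta\in\mathcal A$, we have $\pi+y\beta\in\mathcal A$ for all sufficiently small $|y|$. It is a *local maximum* if, in addition, for each such $\beta$ and all sufficiently small $|y|$,
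$$E[Y^{\pi+y\beta}-Y^\pi]\le0 .$$

When $E[Y^\pi]$ is finite, this is the usual inequality $E[Y^{\pi+y\beta}]\le E[Y^\pi]$. Writing it as a difference avoids a finiteness assumption. Interiority is assumed at the start of the proof in [13], and Remark 3.5 shows that it cannot be omitted.

### 3.1 Stopped integrals and the Malliavin trace

**Lemma 3.2.** *There is $\alpha\in\mathbb L^2$, vanishing on $\{Z_-=0\}$, such that*
$$E[I_{\bar\tau}(\phi)]=E\int_0^T\!\!\int_{\mathbb R}\alpha\phi\,dm\,ds=\iint\frac{\alpha}{Z_-}\,\phi\,dm\,dq, \tag{3.5}$$
*with all terms absolutely convergent, in each of the following cases:*

*(i) $\phi\in\mathbb L^2$;*

*(ii) $\phi\in L^2(q\otimes m)$ and $\phi$ is bounded on $\{z\ne0\}$.*

*Proof.* (i) Doob's inequality gives $E|I_{\bar\tau}(\phi)|\le2\|\phi\|$, so the Riesz theorem provides $\alpha$ and the first equality. For $\phi=\alpha\mathbf 1_{\{Z_-=0\}}$ we have $E[V_{\bar\tau}(\phi)]=0$, and therefore $\|\phi\|^2=E[I_{\bar\tau}(\phi)]=0$. The second equality follows.

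(ii) By scaling, assume $|\phi|\le1$ on $\{z\neq0\}$. Let $\psi\in\mathbb L^2$ satisfy the same bound. The process
$$\exp\Big\{I_t(\psi)-\int_0^t\Big(\tfrac12\psi_s(0)^2+\int_{\mathbb R_0}(e^{\psi_s}-1-\psi_s)\,d\nu\Big)ds\Big\}$$
is a positive local martingale starting at $1$. It dominates $e^{I_t(\psi)-V_t(\psi)}$, since $e^x-1-x\le x^2$ for $|x|\le1$. The maximal inequality gives $P(\sup_t(I_t(\psi)-V_t(\psi))>x)\le e^{-x}$. Applying this to $\pm\psi$, we obtain
$$E\sup_{t\le\bar\tau}|I_t(\psi)|\le2+E[V_{\bar\tau}(\psi)]. \tag{3.6}$$

Let $\phi^k=\phi\mathbf 1_{(0,T_k]}$, with $T_k$ as in (2.2). Taking $\psi=\phi^k$ in (3.6), monotone convergence shows that $\sup_{t\le\bar\tau}|I_t(\phi)|$ is integrable. Taking $\psi=|\phi^k|\operatorname{sgn}\alpha$ and using (i) shows in the same way that $\alpha\phi/Z_-\in L^1(q\otimes m)$. Now apply (i) to $\phi^k$ and let $k\to\infty$ by dominated convergence. $\square$

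This lemma is all that the optimization requires. To recover the equation in the notation of [13], we now identify $\alpha$.

Let $J_n$ denote the multiple integrals of the combined noise. Each $F\in L^2(\mathcal F_T)$ has an expansion $F=\sum_nJ_n(f_n)$ with symmetric kernels [7]. By definition, its Malliavin derivative acts on $\xi=J_n(v)$ as
$$\langle D_{u,z}F,\xi\rangle=(n+1)!\,\big(f_{n+1}(\cdot,u,z),v\big)_{L^2},$$
where $D_{u,0}=D_u$ is the Brownian derivative; see [4].

Suppose that $\xi$ is $\mathcal F_s$-measurable and that $\phi\in\mathbb L^2$ is deterministic and supported after time $s$. The supports are disjoint, so $\xi I_T(\phi)=J_{n+1}(v\otimes\phi)$. The isometry then yields the usual duality formula
$$E[F\,\xi\,I_T(\phi)]=\int_s^T\!\!\int_{\mathbb R}\langle D_{u,z}F,\xi\rangle\,\phi_u(z)\,m(dz)\,du. \tag{3.7}$$

For each rational $r\in(0,T)$, fix a countable family $\mathcal T_r$ of Hida test variables of the form $J_n(v)$ that is total in $L^2(\mathcal F_r)$. One may take for $v$ tensor products of functions $\varphi(t)b(z)$, with $\varphi\in C_c^\infty(0,r)$ and $b$ in the basis of $L^2(m)$ used to construct the Hida spaces. Then $\bigcup_{r<s}\mathcal T_r$ is total in $L^2(\mathcal F_s)$.

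In [13], the trace $D_{s^+,z}\mathbf 1_{\{\tau>s\}}$ is the limit in $(\mathcal S)^*$ of $D_{u,z}\mathbf 1_{\{\tau>s\}}$ as $u\downarrow s$, and its conditional expectation is used as an element of $L^2(\mathcal F_s)$. Whenever it is so defined, this element is determined by
$$E\Big[\xi\,E[D_{s^+,z}\mathbf 1_{\{\tau>s\}}\mid\mathcal F_s]\Big]=\lim_{u\downarrow s}\langle D_{u,z}\mathbf 1_{\{\tau>s\}},\xi\rangle,\qquad\xi\in\mathcal T_r,\ r<s. \tag{3.8}$$

**Lemma 3.3.** *Let $\xi\in\mathcal T_r$ and $m(U)<\infty$, and put*
$$d_h(s,z)=\frac1h\int_s^{s+h}\langle D_{u,z}\mathbf 1_{\{\tau>s\}},\xi\rangle\,du .$$
*Then*
$$\lim_{h\downarrow0}\int_r^{T-h}\!\!\int_U\big|d_h(s,z)-E[\xi\alpha_s(z)]\big|\,m(dz)\,ds=0 .$$
*Consequently, for almost every $(s,z)$ at which its left-hand side is defined,*
$$E[D_{s^+,z}\mathbf 1_{\{\tau>s\}}\mid\mathcal F_s]=\alpha_s(z). \tag{3.9}$$

*Proof.* Let $r\le s\le T-h$ and $\phi_u(z)=f(z)\mathbf 1_{(s,s+h]}(u)$, with $|f|\le\mathbf 1_U$. The variables $\mathbf 1_{\{\tau>s\}}I_T(\phi)$ and $I_{\bar\tau}(\phi)$ coincide unless $s<\tau<s+h$. In that case they differ by at most
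$$\Delta_h=\sup_{\tau\le u\le\tau_h}|W_u-W_\tau|+N\big((\tau,\tau_h]\times U_0\big)+h\,\nu(U_0),$$
where $\tau_h=(\tau+h)\wedge T$ and $U_0=U\setminus\{0\}$. Set $\Delta_h=0$ on $\{\tau\ge T\}$. By right-continuity, $\Delta_h\to0$ a.s. The convergence also holds in $L^2$, since $\Delta_h\le2\sup_{t\le T}|W_t|+N((0,T]\times U_0)+T\nu(U_0)$.

Apply (3.7) with $F=\mathbf 1_{\{\tau>s\}}$, and apply (3.5) to $\xi\phi\in\mathbb L^2$. Subtracting and taking the supremum over $f$ gives
$$\int_U\Big|d_h(s,z)-\frac1h\int_s^{s+h}E[\xi\alpha_u(z)]\,du\Big|\,m(dz)\le\frac1hE\big[|\xi|\,\Delta_h\mathbf 1_{\{s<\tau<s+h\}}\big].$$
The integral in $s$ of the right-hand side is at most $E[|\xi|\Delta_h]$, which tends to $0$. The time averages of the integrable function $E[\xi\alpha_u(z)]$ converge to it in $L^1(du\otimes m|_U)$. This proves the limit.

Along a subsequence the convergence holds almost everywhere. Wherever the limit in (3.8) exists, $d_h$ has the same limit. Countably many choices of $\xi$ and $U$ now give (3.9). $\square$

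Thus the conditional trace always exists as a limit of averages. Where the pointwise trace is undefined we take (3.9) as its definition, so no regularity assumption on $\tau$ is needed.

### 3.2 Before default: logarithmic utility

**Theorem 3.4** ([13, Theorem 3.23]). *Under Assumption 2.1, an interior portfolio $\pi\in\mathcal A$ is a local maximum for (3.3) if and only if the intensity hypothesis holds and, $ds\otimes dP$-a.e. on $\{Z_{s-}>0\}$,*
$$
\begin{aligned}
\pi_s\sigma_s^2={}&\mu_s-\rho_s-\int_{\mathbb R_0}\frac{\pi_s\theta_s^2(z)}{1+\pi_s\theta_s(z)}\,\nu(dz)+\frac{E[D_{s^+}\mathbf 1_{\{\tau>s\}}\mid\mathcal F_s]}{Z_{s-}}\,\sigma_s\\
&+\int_{\mathbb R_0}\frac{E[D_{s^+,z}\mathbf 1_{\{\tau>s\}}\mid\mathcal F_s]}{Z_{s-}}\,\frac{\theta_s(z)}{1+\pi_s\theta_s(z)}\,\nu(dz)+\frac{\kappa_s}{1+\pi_s\kappa_s}\,\frac{\lambda_s}{Z_{s-}} .
\end{aligned}\tag{3.10}
$$
*In particular, a local maximum exists exactly when the intensity hypothesis holds and (3.10) has an interior solution.*

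*Proof.* Put
$$\hat\theta=\frac{\theta}{1+\pi\theta},\qquad\hat\kappa=\frac{\kappa}{1+\pi\kappa},\qquad c=\mu-\rho-\pi\sigma^2-\int_{\mathbb R_0}\pi\theta\hat\theta\,d\nu,$$
and let $\gamma(0)=\sigma$ and $\gamma(z)=\hat\theta(z)$ for $z\ne0$. Conditions (2.1), (3.1) and (3.2), together with $|\pi|\le1+\pi^2$, give $c\in L^1(q)$ and $\gamma\in L^2(q\otimes m)$.

By interiority, $\pi\pm\eta$ satisfy (3.2) for some constant $\eta>0$. Thus $1\pm\eta\hat\theta>0$ and $1\pm\eta\hat\kappa>0$, so $\hat\theta$ and $\hat\kappa$ are bounded.

*Step 1: the first variation.* Let $\beta$ be bounded, with $\pi+\beta\in\mathcal A$. We use (3.4), the factorization
$$1+(\pi+\beta)\theta=(1+\pi\theta)(1+\beta\hat\theta),$$
and its analogue for $\kappa$. With $\chi(x)=x-\ln(1+x)\ge0$, they give the pathwise identity $Y^{\pi+\beta}-Y^\pi=\Psi(\beta)-R(\beta)$, where
$$
\begin{aligned}
\Psi(\beta)&=\int_0^{\bar\tau}\beta c\,ds+I_{\bar\tau}(\beta\gamma)+\beta_\tau\hat\kappa_\tau H_T,\\
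R(\beta)&=\frac12\int_0^{\bar\tau}\beta^2\sigma^2\,ds+\int_0^{\bar\tau}\!\!\int_{\mathbb R_0}\chi(\beta\hat\theta)\,dN+\chi(\beta_\tau\hat\kappa_\tau)H_T\ \ge0 .
\end{aligned}
$$
By Lemma 3.2(ii), $E[\Psi(\beta)]=\int\beta\,d\Lambda$ for the finite signed measure
$$\Lambda=g\,q+\hat\kappa\,p,\qquad g=c+\frac1{Z_-}\int_{\mathbb R}\alpha\gamma\,dm .$$
The same lemma, applied to $\hat\theta^2\mathbf 1_{\{z\neq0\}}$, shows that $\int_0^{\bar\tau}\!\int\hat\theta^2\,dN$ is integrable. Since $\chi(x)\le x^2$ for $|x|\le\frac12$, each bounded $\beta\in\mathcal A$ satisfies, as $y\to0$,
$$E[Y^{\pi+y\beta}-Y^\pi]=y\int\beta\,d\Lambda-E[R(y\beta)],\qquad0\le E[R(y\beta)]=O(y^2). \tag{3.11}$$

If $\Lambda=0$, then (3.11) shows that $\pi$ is a local maximum. Conversely, let $\pi$ be a local maximum. Taking $\beta$ elementary and $y$ of both signs in (3.11) gives $\Lambda(C\times(s,t])=0$. These rectangles are closed under intersection, include the whole space and generate $\mathcal P$. Hence $\Lambda=0$.

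*Step 2: the meaning of $\Lambda=0$.* Suppose $\Lambda=0$ and $q(B)=0$. Evaluating $\Lambda$ on $B\cap\{\hat\kappa>0\}$ and on $B\cap\{\hat\kappa<0\}$ gives $\int_B|\hat\kappa|\,dp=0$. Since $\hat\kappa\ne0$ $p$-a.e., we get $p(B)=0$. Therefore
$$\Lambda=0\quad\Longleftrightarrow\quad p\ll q\ \text{ and }\ g+\hat\kappa\,\frac{dp}{dq}=0\quad q\text{-a.e.}$$
By Lemma 2.2, the first condition on the right is the intensity hypothesis. By (3.9) and $dp/dq=\lambda/Z_-$, the second is (3.10). $\square$

**Remark 3.5.** In [13], the Poisson trace is printed outside the $\nu$-integral. It depends on $z$ and belongs inside, as in the proof given there. We have also made explicit two conventions of that proof. Neither can be dropped, as the following cases show, with $\mathcal A$ the set of all portfolios satisfying (3.1) and (3.2).

(a) The condition $\kappa\ne0$ must hold at $\tau$, and not just at each fixed time. Take $\rho=\mu=\theta=0$, $\sigma=1$ and $\kappa_t=|W_t-1|\wedge\frac12$, and let $\tau=\inf\{t\le T:W_t=1\}$. Then $\pi=0$ is a local maximum. However, $p$ charges the $q$-null set $\{W=1\}$.

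(b) The perturbations must be two-sided. Take $\rho=\mu=0$, $\sigma=1$, $\theta(z)=|z|$, $\nu(dz)=e^{-|z|}dz$, $\kappa=-\frac12$ and $\tau=T/2$. Admissibility forces $\pi\ge0$ on $(0,\tau]$, and $X^\pi$ is a positive local martingale. By Jensen's inequality, $\pi=0$ is optimal, although $\tau$ has no intensity.

**Example 3.6.** Let $\tau$ be the time at which $W$ attains its maximum on $[0,T]$, as in [13, Example 3.24]. The predictable set $B=\{(\omega,t):W_t=\max_{u\le t}W_u\}$ has $p(B)=1$ and $q(B)=0$. So, under Assumption 2.1, there is no local maximum.

We end with a complement that is not needed for Theorem 3.4. The numéraire argument of [11, 12] shows that the sufficient condition gives global optimality, even without interiority.

**Proposition 3.7.** *Let Assumption 2.1 and the intensity hypothesis hold, and let $\pi\in\mathcal A$ satisfy (3.10). Then $E[Y^{\pi'}-Y^\pi]\le0$ for every $\pi'\in\mathcal A$.*

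*Proof.* Keep the notation of the previous proof, and put $\beta=\pi'-\pi$ and $Q=X^{\pi'}/X^\pi$. Itô's formula gives
$$dQ_t=Q_{t-}\beta_t\big(c_t\,dt+dI_t(\gamma)\big).$$
The process $Q_-\beta$ is càglàd. Localizing as in (2.2), choose stopping times $S_k\le T$, with $S_k\ge\bar\tau$ for large $k$ a.s., such that $\beta^k=Q_-\beta\mathbf 1_{(0,S_k]}$ is bounded and $\beta^k\gamma\in\mathbb L^2$.

Then $\beta^kg\in L^1(q)$, and (3.10) gives $\beta^k\hat\kappa\in L^1(p)$. Lemma 3.2(i) and (3.10) yield $E[\Psi(\beta^k)]=0$. The variable
$$1+\Psi(\beta^k)=Q_{\bar\tau\wedge S_k}\big(1+\beta_\tau\hat\kappa_\tau\mathbf 1_{\{\tau\le S_k\}}\big)$$
is positive and equals $\exp(Y^{\pi'}-Y^\pi)$ for large $k$. By Fatou's lemma, $E[\exp(Y^{\pi'}-Y^\pi)]\le1$. The claim follows from $x\le e^x-1$. $\square$

## 4 Conclusion

Up to default, the anticipating terms of the logarithmic problem are Itô integrals evaluated at a single random time. Doob's inequality controls their means, and right-continuity identifies the resulting kernel with the conditional Malliavin trace. Under Assumption 2.1, an interior portfolio is locally optimal exactly when $\hat\kappa\,p=-g\,q$. The intensity hypothesis is the absolute continuity contained in this identity, and the portfolio equation is the equality of the densities.
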